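\documentclass[smallextended]{svjour3}
\usepackage{amssymb,amsmath}
\spnewtheorem{assumption}{Assumption}{\bf}{\it}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\smartqed

\begin{document}

\title{Random coordinate descent with linear dependence on the number of blocks for linearly constrained nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Random coordinate descent under linear constraints}
\institute{}
\maketitle

\begin{abstract}
We study the minimization of a smooth nonconvex function plus a convex block separable function, over $N$ blocks of variables coupled by $m$ linear equations. Without the equations, random coordinate descent reduces the standard optimality measure to $\epsilon$ with $\mathcal O(N\Delta/\epsilon)$ block gradients, where $\Delta$ is the initial objective gap. With one equation, the known random, greedy and full gradient methods guarantee only $\mathcal O(N^2\Delta/\epsilon)$. We give a random coordinate method with feasible iterates that needs $\mathcal O(m^2N(\Delta/\epsilon+\log(mN)))$ block gradients in expectation. The bound contains no condition number of the constraints and requires no constraint qualification. For fixed $m$ and $\Delta/\epsilon\ge\log N$, it is optimal up to a constant factor among all randomized algorithms.
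\end{abstract}

\section{Introduction}

The complexity theory of random coordinate descent was developed for convex problems in \cite{Nes,RT}. Patrascu and Necoara \cite{PN} extended it to nonconvex composite objectives $F=f+h$. They analyzed a method (1-RCD) for unconstrained problems, and a method (2-RCD) that preserves one linear equation by updating a random pair of blocks. To compare the two, let us measure nonstationarity by the model decrease $V_L(x)$ of a proximal gradient step that uses the block Lipschitz constants (see \eqref{V}). Algorithm (1-RCD) reaches $V_L\le\epsilon$ with $\mathcal O(N\Delta/\epsilon)$ block gradients. For (2-RCD) the analysis in \cite{PN} gives $\mathcal O(N^3\Delta/\epsilon)$, which the estimate of \cite{NP} improves to $\mathcal O(N^2\Delta/\epsilon)$.

To our knowledge, the factor $N^2$ has not been lowered for this problem class. Greedy rules \cite{Beck,Ram,TY} guarantee a decrease of order $V_L/N$ per iteration, but read all $N$ block gradients. The same is true of the proximal gradient method. Larger random working sets are analyzed in \cite{GSS} with the technique of \cite{PN}. Linear dependence on $N$ is available for suitable samplings when $h=0$ \cite{NT,PN}. The almost cyclic method \cite{Cri,LY} assumes that some coordinate stays strictly between its bounds, and its global rates, proved for convex $f$, depend on the distance to those bounds. Primal-dual methods such as \cite{ZL} have infeasible iterates, and their bounds involve the global Lipschitz constant and error bound constants.

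The difficulty is that a block that should move needs partners to absorb the resulting change in the constraints. When $h$ is nonsmooth, most blocks may be unable to do so. In this paper we remove the extra factor $N$ by storing a small reserve of segments along which some blocks can move in both directions. A sampled block that violates the optimality conditions then either lowers the objective or enlarges the reserve, and one potential function accounts for both outcomes.

Several ingredients are borrowed. Keeping a partner away from its bounds is the idea of Cristofari \cite{Cri}. Pricing blocks with the multiplier of a small master problem goes back to Dantzig and Wolfe \cite{DW}. Adding and dropping vectors under a log-determinant potential follows Vaidya \cite{Vai}, here with the weights of Lewis \cite{Lew}. The starting state uses a barycentric spanner \cite{AK}. The link between pairwise Lipschitz constants and the $1$-norm appears in \cite{Ram}.

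\medskip\noindent\textbf{Contribution}.
\begin{enumerate}
\item[(a)] We introduce a segment-based random coordinate descent method (S-RCD). It keeps its iterates feasible and changes $\mathcal O(m)$ blocks per iteration (Section \ref{sec:alg}).
\item[(b)] Under assumptions implied by those of \cite{PN}, the method returns a point with $V_L\le\epsilon$ after $\mathcal O(m^2N(\Delta/\epsilon+\log(mN)))$ block gradients in expectation (Theorem \ref{main}). For $m=1$ this replaces $N^2\Delta/\epsilon$ by $N\Delta/\epsilon+N\log N$.
\item[(c)] We show that (2-RCD) does need order $N^2\Delta/\epsilon$ iterations, and we deduce from \cite{CDHS} that every algorithm needs order $N\Delta/\epsilon$ queries (Section \ref{sec:low}).
\end{enumerate}

\noindent\textbf{Content}. Section 2 contains the problem, the algorithm and its analysis. Section 3 contains the lower bounds.

\medskip\noindent\textbf{Notation}. We write $\R^n=\R^{n_1}\times\dots\times\R^{n_N}$ with $N\ge2$, and $U_i$ is the embedding of the $i$th factor. We set $x_i=U_i^Tx$, $\nabla_if=U_i^T\nabla f$ and $A_i=AU_i$. The norm $\norm{\cdot}$ is Euclidean, and
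\[
\norm{x}_1=\sum_{i=1}^N\norm{x_i},\qquad \norm{x}_L^2=\sum_{i=1}^NL_i\norm{x_i}^2 .
\]

\section{Linearly constrained minimization of composite functions}

We first state the problem and the optimality measure. We then describe the weights on which the algorithm relies, define the algorithm, and bound its complexity.

\subsection{Problem formulation}

For $A\in\R^{m\times n}$ with $m\ge1$, consider
\begin{equation}\label{prob}
F^*=\inf\{F(x):=f(x)+h(x)\ :\ Ax=b\}>-\infty .
\end{equation}
Let $X=\{x\in\operatorname{dom}h: Ax=b\}$. A point $x^0\in X$ is given, and $\Delta=F(x^0)-F^*$. The data $h,A,b$ are known, while $f$ is accessed through its block gradients $\nabla_if(x)$.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] The function $f$ is differentiable on a neighborhood of $X$, and for known constants $L_i>0$,
\[
\norm{\nabla_if(y)-\nabla_if(x)}\le\sum_{j=1}^N\sqrt{L_iL_j}\,\norm{y_j-x_j}\qquad\forall x,y\in X,\ \forall i .
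\]
\item[(ii)] We have $h(x)=\sum_{i=1}^Nh_i(x_i)$, with each $h_i$ proper, closed and convex.
\end{enumerate}
\end{assumption}
In \cite{PN}, the gradient with respect to each pair of blocks $(i,j)$ is assumed $L_{ij}$-Lipschitz in that pair. Changing one block at a time shows that (i) then holds with $L_i=\max_jL_{ij}$. Part (ii) weakens the coordinatewise separability required there.

For $x\in X$, our \textit{optimality measure} is
\begin{equation}\label{V}
V_L(x)=\max_{As=0}\Big\{h(x)-h(x+s)-\langle\nabla f(x),s\rangle-\tfrac12\norm{s}_L^2\Big\}.
\end{equation}
It vanishes exactly when $x$ is stationary, that is, when $x$ minimizes $\langle\nabla f(x),\cdot\rangle+h$ over $X$. If $d_L(x)$ is the maximizer, strong concavity gives $V_L\ge\frac12\norm{d_L}_L^2$. Without constraints, $\norm{d_L}_L$ is the measure $M_1$ of \cite{PN}. With one constraint, \cite{PN} uses $M_2=\norm{d_{N\Gamma}}_\Gamma$, where $\Gamma_i=\frac1N\sum_jL_{ij}$. Since $L_i\le N\Gamma_i$, our measure is the stronger one:
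\begin{equation}\label{M2}
V_L(x)\ge V_{N\Gamma}(x)\ge\tfrac N2M_2(x,\Gamma)^2 .
\end{equation}

We make two normalizations. First, after rescaling block $i$ by $\sqrt{L_i}$, we may take all $L_i=1$. Then, for $x,y\in X$,
\begin{align}
\norm{\nabla_if(y)-\nabla_if(x)}&\le\norm{y-x}_1,\label{lip}\\
\abs{f(y)-f(x)-\langle\nabla f(x),y-x\rangle}&\le\tfrac12\norm{y-x}_1^2,\label{quad}
\end{align}
where \eqref{quad} follows by integrating \eqref{lip}.

Second, we may assume that $A$ has full row rank and that $X$ meets the interior of $\operatorname{dom}h$. To see this, restrict block $i$ to the affine hull of $\{x_i:x\in X\}$, with orthonormal coordinates. This preserves $X$, $V_L$ and Assumption \ref{ass}. Linear maps commute with relative interiors, so every relative interior point of $X$ is interior to the new domain. Now delete redundant equations. If none remains, append to one block a dummy coordinate and an equation setting it to zero.

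For $\lambda\in\R^m$, define the \textit{block gaps}
\begin{equation}\label{phi}
\phi_i(x,\lambda)=\max_{d}\Big\{h_i(x_i)-h_i(x_i+d)-\langle\nabla_if(x)+A_i^T\lambda,d\rangle-\tfrac12\norm d^2\Big\}.
\end{equation}
The maximizer satisfies $\norm d^2\le2\phi_i(x,\lambda)$, and weak duality gives
\begin{equation}\label{dual}
V_L(x)\le\sum_{i=1}^N\phi_i(x,\lambda)\qquad\forall\lambda\in\R^m .
\end{equation}

\subsection{Weights of a family of vectors}

For a finite family $v=(v_e)_{e\in E}$ spanning $\R^m$, let
\begin{equation}\label{Ldef}
\cL(v)=\min_{M\in\R^{m\times m}\ \text{invertible}}\Big\{\sum_{e\in E}\norm{Mv_e}-\log\abs{\det M}\Big\}.
\end{equation}
The minimum is attained, because the sum is a norm in $M$ and the objective blows up near singular matrices. Fix a minimizer $M$. Put $\tau_e=\norm{Mv_e}$ and $u_e=Mv_e/\tau_e$, with $u_e=0$ if $v_e=0$. The numbers $\tau_e$ are the $\ell_1$ Lewis weights of $v$. For $m=1$ we simply have $M=1/\sum_e\abs{v_e}$ and $\cL(v)=1+\log\sum_e\abs{v_e}$. Part (i) below is classical \cite{Lew}.

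\begin{lemma}\label{lewis}
\begin{enumerate}
\item[(i)] We have $\sum_e\tau_eu_eu_e^T=I$, $\sum_e\tau_e=m$ and $\tau_e\le1$. If $\abs E=m$, then $\cL(v)=m+\log\abs{\det v}$.
\item[(ii)] Let $v'$ consist of the vectors $(1+\delta_e)v_e$, where $\delta_e\ge-\frac12$, and one more vector $v_*$, possibly zero. With $p=\norm{Mv_*}$,
\[
\cL(v')\ge\cL(v)+\sum_e\tau_e(\delta_e-2\delta_e^2)+p-2p^2 .
\]
\item[(iii)] If $\tau_e\le\frac12$, deleting $v_e$ leaves a spanning family and lowers $\cL$ by at most $2\tau_e$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Differentiating the objective along $(I+rY)M$ at $r=0$ gives $\sum_e\tau_eu_e^TYu_e=\operatorname{tr}Y$ for every matrix $Y$. This is the first identity, and the next two claims follow from it. In particular $\cL(v)=m-\log\abs{\det M}$. If $\abs E=m$, all weights equal one, so the vectors $Mv_e$ are orthonormal and $\abs{\det M}\,\abs{\det v}=1$.

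For the other parts, take any family $v'$ and let $B=\sum zz^T/\norm z$, summed over the nonzero vectors $z=Mv'_e$. Suppose that $B\succ0$, so that $v'$ spans $\R^m$. Every invertible matrix has the form $QSM$ with $Q$ orthogonal and $S\succ0$. Since $\norm{Sz}\ge z^TSz/\norm z$, the objective of \eqref{Ldef} for $v'$ at this matrix is at least $\operatorname{tr}(SB)-\log\det S-\log\abs{\det M}$. Minimizing over $S$ yields
\begin{equation}\label{logdet}
\cL(v')\ge\cL(v)+\log\det B .
\end{equation}

(ii) Here $B=I+Y_1+Y_2$, where $Y_1=\sum_e\delta_e\tau_eu_eu_e^T\succeq-\frac12I$, and $Y_2\succeq0$ has rank at most one and trace $p$. By $2\delta_e\delta_{e'}\le\delta_e^2+\delta_{e'}^2$ and (i),
\[
\norm{Y_1}_F^2=\sum_{e,e'}\delta_e\delta_{e'}\tau_e\tau_{e'}\langle u_e,u_{e'}\rangle^2\le\sum_e\tau_e\delta_e^2 .
\]
As $\log(1+r)\ge r-r^2$ for $r\ge-\frac12$, we have $\log\det B\ge\operatorname{tr}(Y_1+Y_2)-2\norm{Y_1}_F^2-2p^2$. Now apply \eqref{logdet}.

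(iii) Here $B=I-\tau_eu_eu_e^T\succ0$ and $\log\det B=\log(1-\tau_e)\ge-2\tau_e$. \qed
\end{proof}

\subsection{A segment-based random coordinate descent algorithm}\label{sec:alg}

Given $\epsilon>0$, set
\[
\sigma=\frac1{4000\sqrt m},\quad \mu=\frac{\sigma^2\epsilon}{11N},\quad T=\lceil\log_4N\rceil,\quad \eta_t=4^t\mu\quad(0\le t\le T).
\]
Thus $N\mu\le\eta_T<4N\mu$ and $\sum_t\eta_t\le6N\mu$.

\medskip\noindent\textbf{State}. The algorithm stores a point $x\in X$, numbers $H_1,\dots,H_N$, and disjoint finite sets $E_0,\dots,E_T$ of \textit{segments}. The set $E_t$ is called level $t$. A segment $e\in E_t$ has a block $i(e)$, a direction $s_e\in\R^{n_{i(e)}}$, a slope $c_e\in\R$, a position $\alpha_e\in(0,1)$ and a stored block gradient $g_e$. We write
\[
\eta_e=\eta_t,\qquad\beta_e=\alpha_e(1-\alpha_e),\qquad v_e=\beta_eA_{i(e)}s_e .
\]
Two invariants will hold.
\begin{enumerate}
\item[(I1)] Every segment has $\norm{s_e}\le\sigma\sqrt{\eta_e}$, and each family $(v_e)_{e\in E_t}$ spans $\R^m$.
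\item[(I2)] For every block $i$ and all choices of $\alpha'_e\in[0,1]$,
\[
h_i\Big(x_i+\sum_{e:\,i(e)=i}(\alpha'_e-\alpha_e)s_e\Big)\le H_i+\sum_{e:\,i(e)=i}(\alpha'_e-\alpha_e)c_e .
\]
\end{enumerate}
In particular $h_i(x_i)\le H_i$. To \textit{slide} $e$ by $\gamma$ means to add $\gamma$ to $\alpha_e$, $\gamma s_e$ to $x_{i(e)}$, and $\gamma c_e$ to $H_{i(e)}$. Sliding leaves both sides of (I2) unchanged.

Let $\cL_t$, $M_t$, $\tau_e$, $u_e$ be the objects of \eqref{Ldef} for the family $(v_e)_{e\in E_t}$. Define the load of a block and the residual of a segment by
\[
\Lambda_i=\sum_{e:\,i(e)=i}\eta_e\tau_e,\qquad
\rho_e(\lambda)=\beta_e(\langle g_e,s_e\rangle+c_e)+\langle\lambda,v_e\rangle-\eta_e\tau_e(1-2\alpha_e).
\]
We call $\lambda\in\R^m$ a \textit{price} if
\begin{equation}\label{price}
\abs{\rho_e(\lambda)}\le\sigma\eta_e\qquad\text{for all segments }e .
\end{equation}

\noindent\textbf{Balancing step}. Suppose that no price exists. By Helly's theorem, some set of at most $m+1$ of the conditions \eqref{price} is inconsistent. On these indices, strictly separate the affine set $\{\rho(\lambda):\lambda\in\R^m\}$ from the box $\prod_e[-\sigma\eta_e,\sigma\eta_e]$. After scaling, this gives a vector $\theta$ with at most $m+1$ nonzero entries such that
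\begin{equation}\label{bal}
\sum_e\theta_ev_e=0,\qquad\sum_e\theta_e\rho_e(0)<-\sigma\Theta,\qquad\Theta:=\sum_e\eta_e\abs{\theta_e}=\frac{\sigma\mu}{25}.
\end{equation}
The step slides each segment $e$ by $\theta_e\beta_e$.

\medskip\noindent\textbf{Insertion step}. Let $\lambda$ be a price, and let $i$ be a block with
\begin{equation}\label{accept}
\phi:=\phi_i(x,\lambda)\ge\max\{2\mu/\sigma^2,\ 400\Lambda_i\}.
\end{equation}
Let $d$ be the maximizer in \eqref{phi}, and let $t$ be the largest level with $\eta_t\le\sigma^2\phi/2$. Compute
\begin{gather*}
w=\eta_t/\phi,\qquad s_*=wd,\qquad c_*=w\big(h_i(x_i+d)-h_i(x_i)\big),\\
z=M_tA_is_*,\qquad\alpha_*=\frac1{40(1+\norm z)} .
\end{gather*}
Put $\theta_e=-\alpha_*\langle u_e,z\rangle$ for $e\in E_t$, and $\theta_e=0$ on the other levels. Put $w_e=w$ if $i(e)=i$, and $w_e=0$ otherwise. The step has three parts:
\begin{enumerate}
\item[(a)] Multiply $s_e$ and $c_e$ by $1-w_e$ for every existing segment.
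\item[(b)] Add to $E_t$ a segment in block $i$ with direction $s_*$, slope $c_*$, position $0$ and stored gradient $\nabla_if(x)$.
\item[(c)] Slide the new segment by $\alpha_*$, and each old segment by $\theta_e\beta_e/(1-w_e)$.
\end{enumerate}

\noindent\textbf{Starting state}. Evaluate $\nabla f(x^0)$ and consider the closed convex functions
\[
\psi_i(y,s)=\langle\nabla f(x^0),y-x^0\rangle+\tfrac12\big(h(y+U_is)+h(y-U_is)\big)-h(x^0)
\]
and the compact convex sets
\[
\mathcal C_i=\big\{(y,s):Ay=b,\ \norm{y-x^0}_1\le\sqrt\mu,\ \norm s\le\sigma\sqrt\mu,\ \psi_i(y,s)\le\mu\big\}.
\]
Since $\psi_i(x^0,0)=0$, any pair with $Ay=b$ and $\psi_i(y,s)<\infty$ enters $\mathcal C_i$ when contracted sufficiently toward $(x^0,0)$. Taking $y\in X$ interior to $\operatorname{dom}h$, we see that the compact set $\mathcal A=\bigcup_i\{A_is:(y,s)\in\mathcal C_i\}$ spans $\R^m$.

Choose pairs $(y^j,s^j)\in\mathcal C_{i_j}$, $j=1,\dots,m$, for which $W=[A_{i_1}s^1\cdots A_{i_m}s^m]$ is invertible, and let
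\[
\chi=\max_{a\in\mathcal A}\norm{W^{-1}a}_\infty\ge1 .
\]
By Cramer's rule, a choice that maximizes $\abs{\det W}$ has $\chi=1$. Any other choice is allowed, and the algorithm does not use the value of $\chi$.

Write $y^{j\pm}=y^j\pm U_{i_j}s^j$ and $K=m(T+1)\ge2$. The algorithm starts from
\[
x=\frac1m\sum_jy^j,\qquad H_i=\frac1{2m}\sum_j\big(h_i(y_i^{j+})+h_i(y_i^{j-})\big).
\]
Each level receives $m$ segments. The $j$th one lies in block $i_j$ and has
\[
s_e=\frac{2s^j}K,\qquad c_e=\frac{h(y^{j+})-h(y^{j-})}K,\qquad\alpha_e=\frac12,\qquad g_e=\nabla_{i_j}f(x).
\]
Each level also has a counter $\ell_t$, initially zero. The following iteration is then repeated.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm (S-RCD)}
\begin{enumerate}
\item While some segment has $\tau_e<1/400$, delete it and recompute the weights of its level. Then, for each $t$ with $\ell_t>\sqrt{\eta_t}$, set $g_e=\nabla_{i(e)}f(x)$ for all $e\in E_t$ and reset $\ell_t=0$.
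\item If there is no price, make a balancing step and go to 5. Otherwise fix a price $\lambda$.
\item With probability $1/N$, compute all block gaps, and return $x$ if $\sum_j\phi_j(x,\lambda)\le\epsilon$.
\item Draw $i$ uniformly from $\{1,\dots,N\}$ and compute $\phi_i(x,\lambda)$. If \eqref{accept} holds, make an insertion step.
\item Add $\norm D_1$ to every $\ell_t$, where $D$ is the change of $x$ in this iteration.
\end{enumerate}
\end{minipage}}
\end{center}

After Step 1, Lemma \ref{lewis}(i) gives $\abs{E_t}\le400m$. Hence an iteration changes at most $400m+1$ blocks, and \eqref{price} is a system of $\mathcal O(m\log N)$ linear inequalities in $m$ unknowns. For $m=1$ the weights are explicit, and finding a price amounts to intersecting $\mathcal O(\log N)$ intervals.

\subsection{Convergence of Algorithm (S-RCD)}

Unless marked otherwise, all quantities refer to the state just before the step under discussion. For a balancing step we set $w_e=0$. We begin by checking that the algorithm is well defined.

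\begin{lemma}\label{inv}
The conditions $x\in X$, (I1) and (I2) hold at the start and after every deletion, balancing step and insertion step.
\end{lemma}

\begin{proof}
At the start, $Ax=b$ and (I1) are clear. If $j(e)$ is the index from which $e$ was built, then
\[
x+\sum_e(\alpha'_e-\tfrac12)U_{i(e)}s_e=\frac1K\sum_e\big(\alpha'_ey^{j(e)+}+(1-\alpha'_e)y^{j(e)-}\big),
\]
and Jensen's inequality in each block gives (I2). A deletion preserves (I2), as we may take $\alpha'_e=\alpha_e$. It preserves (I1) by Lemma \ref{lewis}(iii).

In an insertion step put $q=\alpha_*\norm z$. Lemma \ref{lewis}(i) gives
\begin{equation}\label{ins}
\alpha_*+q=\frac1{40},\qquad\sum_e\theta_ev_e=-\alpha_*A_is_*,\qquad\sum_e\tau_e\theta_e^2=q^2,\qquad\abs{\theta_e}\le q .
\end{equation}
The displacement is $D=\sum_e\theta_e\beta_eU_{i(e)}s_e$ in a balancing step, and this sum plus $\alpha_*U_is_*$ in an insertion step. By \eqref{bal} and \eqref{ins}, $AD=0$ in both cases.

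In both cases we also have $\abs{\theta_e}\le\frac1{40}$ and $w_e\le\sigma^2/2\le\frac14$, so $\hat\theta_e=\theta_e/(1-w_e)$ satisfies $\abs{\hat\theta_e}<1$. The new position of $e$ is $\alpha_e(1+\hat\theta_e(1-\alpha_e))$, and its distance to $1$ is $(1-\alpha_e)(1-\hat\theta_e\alpha_e)$. Both numbers are positive. Multiplying them shows that $v_e$ becomes $(1+\delta_e)v_e$, where
\begin{equation}\label{delta}
\delta_e=-w_e+\xi_e,\qquad\xi_e=(1-2\alpha_e)\theta_e-\frac{\beta_e\theta_e^2}{1-w_e},\qquad\abs{\xi_e}\le\abs{\theta_e}.
\end{equation}
The last bound uses $\abs{1-2\alpha_e}+\beta_e\le1$. Thus $\delta_e\ge-\frac12$, and every level still spans $\R^m$. Moreover $\norm{s_*}^2\le2w^2\phi=2\eta_t^2/\phi\le\sigma^2\eta_t$. This proves (I1).

It remains to check (I2) for block $i$ after parts (a) and (b) of an insertion. Let $u$ and $c$ be the sums on the left and right of (I2) before the step, and let $a\in[0,1]$. Then
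\[
x_i+(1-w)u+as_*=(1-w)(x_i+u)+w(1-a)x_i+wa(x_i+d).
\]
By convexity, the value of $h_i$ at this point is at most
\[
(1-w)(H_i+c)+wh_i(x_i)+ac_*\le H_i+(1-w)c+ac_* ,
\]
as required. Sliding preserves (I2), and (I2) implies $x\in\operatorname{dom}h$. \qed
\end{proof}

The objective need not decrease at every iteration. We use instead the \textit{potential}
\[
P=\bar F-\sum_{t=0}^T\eta_t\Big(\cL_t-\frac{\abs{E_t}}{200}\Big),\qquad\text{where}\quad\bar F=f(x)+\sum_iH_i\ge F^* .
\]

\begin{lemma}\label{desc}
Step 1 does not increase $P$. A balancing step lowers $P$ by at least $\sigma^2\mu/50$, and an insertion at level $t$ lowers it by at least $\eta_t/160$. In both steps the decrease is also at least $\sqrt\mu\norm D_1$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lewis}(iii), because $2\tau_e<1/200$ for a deleted segment and $P$ does not involve the stored gradients.

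Let $\tilde\rho_e$ be the residual with $\nabla_{i(e)}f(x)$ in place of $g_e$. For $e\in E_t$, the vector $g_e$ was evaluated no earlier than the last reset of $\ell_t$. After Step 1, \eqref{lip} therefore gives $\norm{g_e-\nabla_{i(e)}f(x)}\le\ell_t\le\sqrt{\eta_t}$. With (I1) and $\beta_e\le\frac14$, we get
\begin{equation}\label{stale}
\abs{\tilde\rho_e(\lambda)-\rho_e(\lambda)}\le\sigma\eta_e/4 .
\end{equation}
Next, \eqref{delta} gives $2\delta_e^2\le4w_e^2+4\theta_e^2\le w_e+4\theta_e^2$, and hence
\begin{equation}\label{delta2}
\delta_e-2\delta_e^2\ge(1-2\alpha_e)\theta_e-5\theta_e^2-2w_e .
\end{equation}
Let $P^+$ be the potential after the step. We bound the change in $f$ by \eqref{quad}, and the change in each $\cL_t$ by Lemma \ref{lewis}(ii) and \eqref{delta2}.

\textit{Balancing step}. These bounds give
\[
P^+-P\le\sum_e\theta_e\tilde\rho_e(0)+5\sum_e\eta_e\tau_e\theta_e^2+\tfrac12\norm D_1^2 .
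\]
The first term is at most $-\frac34\sigma\Theta$, by \eqref{bal} and \eqref{stale}. Since $\tau_e\le1$ and $\abs{\theta_e}\le\Theta/\mu=\sigma/25$, the second is at most $\sigma\Theta/5$. Finally,
\[
\norm D_1\le\frac\sigma4\sum_e\abs{\theta_e}\sqrt{\eta_e}\le\frac{\sigma\Theta}{4\sqrt\mu},
\]
so the third term is at most $\sigma\Theta/20$. Therefore $P-P^+\ge\sigma\Theta/2$. This number equals $\sigma^2\mu/50$ and is at least $\sqrt\mu\norm D_1$.

\textit{Insertion step}. The new vector is $v_*=\alpha_*(1-\alpha_*)A_is_*$, so $p=\norm{M_tv_*}=(1-\alpha_*)q$. Adding $\langle\lambda,AD\rangle=0$ to the same bounds, we obtain
\begin{align*}
P^+-P\le{}&\sum_e\theta_e\tilde\rho_e(\lambda)+5\eta_tq^2+\tfrac12\norm D_1^2+2w\Lambda_i\\
&+\alpha_*r-\eta_t(p-2p^2)+\frac{\eta_t}{200},
\end{align*}
where, by \eqref{phi},
\[
r=\langle\nabla_if(x)+A_i^T\lambda,s_*\rangle+c_*=-w\big(\phi+\tfrac12\norm d^2\big)\le-\eta_t .
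\]
The gain in the objective and the gain in $\cL_t$ now combine. By \eqref{ins},
\[
\frac{\alpha_*r}{\eta_t}-(p-2p^2)+5q^2\le-(\alpha_*+q)+q(\alpha_*+7q)\le-\frac{40}{1600}+\frac7{1600}.
\]
All weights are at least $1/400$, so the Cauchy--Schwarz inequality gives
\[
\sum_e\abs{\theta_e}\le400\sum_{e\in E_t}\tau_e\abs{\theta_e}\le400\sqrt m\,q\le10\sqrt m .
\]
From this, \eqref{price}, \eqref{stale} and (I1), we get
\begin{gather*}
\sum_e\theta_e\tilde\rho_e(\lambda)\le\frac54\sigma\eta_t\cdot10\sqrt m=\frac{5\eta_t}{1600},\\
\norm D_1\le\Big(\frac1{40}+\frac{10\sqrt m}4\Big)\sigma\sqrt{\eta_t}\le\frac{\sqrt{\eta_t}}{1000}.
\end{gather*}
In particular $\frac12\norm D_1^2\le\eta_t/1600$. By \eqref{accept}, $2w\Lambda_i\le\eta_t/200$. Altogether,
\[
P^+-P\le\frac{-40+7+5+1+8+8}{1600}\,\eta_t\le-\frac{\eta_t}{160},
\]
while $\sqrt\mu\norm D_1\le\eta_t/1000$. \qed
\end{proof}

The next lemma is the source of the linear dependence on $N$: progress requires sampling one useful block, rather than a useful pair.

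\begin{lemma}\label{exp}
Suppose that Step 2 finds a price $\lambda$ with $\sum_j\phi_j(x,\lambda)>\epsilon$. Then Step 4 lowers $P$ by at least $\mu/160$ in conditional expectation.
\end{lemma}

\begin{proof}
Let $J$ be the set of blocks that satisfy \eqref{accept}. Since $\sum_i\Lambda_i=m\sum_t\eta_t\le6mN\mu$,
\[
\sum_{i\notin J}\phi_i\le\frac{2N\mu}{\sigma^2}+2400mN\mu\le\frac{3N\mu}{\sigma^2}.
\]
As $\epsilon=11N\mu/\sigma^2$, it follows that $\sum_{i\in J}\phi_i\ge8N\mu/\sigma^2$. The level $t(i)$ used for $i\in J$ satisfies $\eta_{t(i)}\ge\min\{\sigma^2\phi_i/8,\,N\mu\}$. Hence $\sum_{i\in J}\eta_{t(i)}\ge N\mu$. Each block is drawn with probability $1/N$, so Lemma \ref{desc} gives the claim. \qed
\end{proof}

We still have to bound how far $P$ can fall, since the terms $\cL_t$ may grow. Convexity lets us compare every later state with the starting one, and this is why no condition number appears.

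\begin{lemma}\label{range}
Let $P^0$ be the initial potential. Throughout every run,
\[
P^0-P\le R:=2\Delta+50\,mN\mu\log(384\chi mN).
\]
\end{lemma}

\begin{proof}
Let $\bar F^0$ and $\cL_t^0$ denote initial values. The starting point lies within $\sqrt\mu$ of $x^0$ in the norm $\norm\cdot_1$. By \eqref{quad} and the inequalities $\psi_{i_j}(y^j,s^j)\le\mu$, we have $\bar F^0\le F(x^0)+2\mu$. The initial vectors of each level are the columns of $W/(2K)$, so
\begin{equation}\label{L0}
\cL_t^0=m+\log\abs{\det W}-m\log(2K).
\end{equation}

Fix any state reached by the algorithm, and put
\[
G=\sum_t4^t(\cL_t-\cL_t^0),\qquad Z=mN+\frac\Delta\mu+\max\{G,0\}.
\]
Each level has at least $m$ segments, so $0\le P^0-P\le\bar F^0-\bar F+\mu G$. Using $\bar F\ge F^*$ and $mN\ge2$, we deduce
\begin{equation}\label{Z}
P^0-P\le\mu Z,\qquad\bar F\le F(x^0)+\mu Z .
\end{equation}
The last claim of Lemma \ref{desc} then gives $\norm{x-x^0}_1\le\sqrt\mu(1+Z)\le2Z\sqrt\mu$.

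Take a current segment $e$ in block $i$. Apply (I2) with $\alpha'_e=\alpha_e\pm\beta_e\in[0,1]$, leaving all other positions unchanged, and average the two inequalities. Together with \eqref{quad}, this yields
\[
\psi_i(x,\beta_es_e)\le\bar F-F(x^0)+\tfrac12\norm{x-x^0}_1^2\le3Z^2\mu .
\]
Also $\norm{\beta_es_e}\le\sigma\sqrt{N\mu}$. Contracting $(x,\beta_es_e)$ toward $(x^0,0)$ by the factor $1/(3Z^2)$ therefore gives a point of $\mathcal C_i$. Hence $v_e/(3Z^2)\in\mathcal A$, and $\norm{W^{-1}v_e}\le3\chi Z^2\sqrt m$.

A level never has more than $401m$ segments. Testing \eqref{Ldef} with the matrix $W^{-1}/(1203\chi Z^2\sqrt m)$ gives
\[
\cL_t\le m+\log\abs{\det W}+m\log(1203\chi Z^2\sqrt m).
\]
Since $K\le mN\le Z$ and $\sqrt m\le Z$, subtracting \eqref{L0} leaves
\[
\cL_t-\cL_t^0\le m\log(2406\chi Z^4)\le4m\log(8\chi Z).
\]
Now use $\sum_t4^t\le6N$ and $\log Z\le Z/(48mN)+\log(48mN)$ to get
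\[
G\le24mN\log(8\chi Z)\le\frac Z2+24mN\log(384\chi mN).
\]
By the definition of $Z$, it follows that $Z\le2\Delta/\mu+50mN\log(384\chi mN)$. The claim follows from \eqref{Z}. \qed
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold and let $\epsilon>0$. All iterates of Algorithm (S-RCD) are feasible. With probability one the algorithm stops, and the point it returns satisfies $V_L(x)\le\epsilon$. The expected number of block gradient evaluations and the expected number of iterations are both at most
\[
C\,m^2N\left(\frac{F(x^0)-F^*}{\epsilon}+\log(\chi mN)\right),
\]
where $C$ is an absolute constant. A starting state with $\chi=1$ always exists, and finding it requires no information on $f$ other than $\nabla f(x^0)$ and the stored gradients $g_e$.
\end{theorem}

\begin{proof}
Feasibility is part of Lemma \ref{inv}, and the guarantee on the output follows from \eqref{dual}. The claim on $\chi$ was shown in Section \ref{sec:alg}. By Lemmas \ref{desc} and \ref{range}, the decreases of $P$ are nonnegative and sum to at most $R$ on every run. We count three kinds of iterations.

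There are at most $50R/(\sigma^2\mu)$ iterations without a price, by Lemma \ref{desc}. The expected number of iterations with a price and $\sum_j\phi_j>\epsilon$ is at most $160R/\mu$, by Lemma \ref{exp} and monotone convergence. An iteration with a price and $\sum_j\phi_j\le\epsilon$ stops the algorithm with conditional probability $1/N$, so the expected number of these is at most $N$. The expected total is finite, and the algorithm stops almost surely.

We next count block gradients. The start uses at most $2N$. In an iteration with a price, Steps 3 and 4 use at most two in conditional expectation. By Lemma \ref{desc}, the sum of $\norm D_1$ over the whole run is at most $R/\sqrt\mu$. Level $t$ is therefore refreshed at most $R/\sqrt{\mu\eta_t}=2^{-t}R/\mu$ times, each time with at most $400m$ evaluations. The expected total is at most
\[
2N+2\Big(N+\frac{160R}\mu\Big)+\frac{800mR}\mu .
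\]
Since $\sigma^{-2}=\mathcal O(m)$ and $R/\mu=\mathcal O\big(mN(\Delta/\epsilon+\log(\chi mN))\big)$, both bounds follow. \qed
\end{proof}

For $m=1$, the cost $\mathcal O(N\Delta/\epsilon+N\log N)$ agrees with that of the unconstrained method (1-RCD), up to the additive term. In comparison, the analysis of (2-RCD) in \cite{PN} gives an expected decrease of $2V_{N\Gamma}/(N(N-1))$ per iteration. For equal constants $L_{ij}$ we have $V_{N\Gamma}\ge V_L/N$, with equality when $h=0$. Using $L_{ij}\le\min\{L_i,L_j\}$ in that proof, in the spirit of \cite{NP}, replaces $V_{N\Gamma}$ by $V_L$. These are the bounds of order $N^3$ and $N^2$ quoted in the introduction.

By \eqref{M2}, Theorem \ref{main} with $\epsilon=N\delta/2$ also gives $M_2^2\le\delta$ at cost $\mathcal O(\Delta/\delta+N\log N)$, against $N\Delta/\delta$ iterations in \cite{PN}. In this weaker measure the proximal gradient method already costs only $\mathcal O(\Delta/\delta+N)$, which is why we work with $V_L$.

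Restarting gives a linear rate under the proximal Polyak--{\L}ojasiewicz inequality of \cite{KNS}.

\begin{corollary}
Suppose in addition that $V_L(x)\ge\kappa(F(x)-F^*)$ on $X$ for a known $\kappa>0$, and that a bound $\bar\Delta\ge\Delta$ is known. For $0<\delta\le\bar\Delta/2$, a point $x\in X$ with $F(x)-F^*\le\delta$ can be found with an expected number of block gradients of order
\[
m^2N\big(\kappa^{-1}+\log(mN)\big)\log(\bar\Delta/\delta).
\]
\end{corollary}

\begin{proof}
For $k=1,2,\dots$, run (S-RCD) from the previous output with $\chi=1$ and $\epsilon=\kappa2^{-k}\bar\Delta$. The $k$th output has gap at most $2^{-k}\bar\Delta$. Hence in each run the initial gap is at most $2\epsilon/\kappa$. \qed
\end{proof}

\begin{remark}
Theorem \ref{main} counts block gradients and iterations, and assumes that subproblems involving only known data are solved exactly. It does not count the one-time arithmetic of the normalization and the start. For $m=1$, a start with $\chi=1$ is obtained from the $N$ convex programs $\max\{A_is:(y,s)\in\mathcal C_i\}$. If $x^0$ is interior to $\operatorname{dom}h$, one may instead take $y^j=x^0$ and short coordinate vectors $s^j$ for $m$ independent columns of $A$, and pay the term $\log\chi$. The constant $C$ is large, and we make no claim about practical performance.
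\end{remark}

\section{Lower complexity bounds}\label{sec:low}

We first show that no sharper analysis of (2-RCD) can give the bound of Theorem \ref{main}. That method draws a pair of blocks uniformly, and minimizes the quadratic model of $F$ with constant $L_{ij}$ over the feasible moves of the pair.

\begin{proposition}
For every $N\ge2$ there are problems with $m=1$, scalar blocks, $L_{ij}=1$ and arbitrarily large $\Delta/\epsilon$, on which (2-RCD) needs at least $N(N-1)\Delta/(8\epsilon)$ iterations in expectation to reach $V_L\le\epsilon$.
\end{proposition}

\begin{proof}
Take the constraint $\sum_ix_i=0$, the point $x^0=0$, and $\epsilon=\frac12$. For an integer $k\ge1$, let
\[
f(x)=\varphi\Big(\frac{x_1-x_2}2\Big),\qquad\varphi'(u)=\min\{0,\max\{-2,u-k-2\}\},
\]
and let $h(x)=2\sum_{i\ge3}\abs{x_i}$. The constants $L_{ij}=1$ are valid, and $\Delta=2k+2$. At a point $(u,-u,0,\dots,0)$ with $u\le k$, the gradient of $f$ is $(-1,1,0,\dots,0)$. The pair $\{1,2\}$ increases $u$ by one, with model decrease one, so $V_L\ge1$ at this point. Every other pair gives the zero step. Thus $\{1,2\}$ must be drawn at least $k+1=\Delta/2$ times, and each such draw takes $N(N-1)/2$ iterations on average. \qed
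\end{proof}

For general algorithms we use the following consequence of \cite[Theorem 2]{CDHS}. There is an absolute constant $c>0$ with this property. For all $\Delta,\gamma>0$ and every randomized algorithm that queries values and derivatives, there are a dimension $r$ and a function $\varphi:\R^r\to\R$ with $1$-Lipschitz gradient and $\varphi(0)-\inf\varphi\le\Delta$, for which the expected index of the first query with $\norm{\nabla\varphi}\le\gamma$ is at least $c\Delta/\gamma^2$.

\begin{proposition}\label{low}
Fix $N\ge2$, $m\ge1$ and $\Delta,\epsilon>0$. Suppose that a randomized algorithm returns a feasible point with $V_L\le\epsilon$ on every problem \eqref{prob}, of any block dimensions, that satisfies Assumption \ref{ass} with $L_i=1$ and has initial gap at most $\Delta$. Then on some such problem it makes at least $cN\Delta/(2\epsilon)-1$ queries in expectation.
\end{proposition}

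\begin{proof}
Take blocks $x_i=(z_i,u_i)\in\R^r\times\R^m$ with the constraint $\sum_iu_i=0$, and let $h=0$, $x^0=0$ and $f(x)=\varphi(\sum_iz_i)$. Assumption \ref{ass} holds with $L_i=1$, and
\[
V_L(x)=\frac N2\Big\|\nabla\varphi\Big(\sum_iz_i\Big)\Big\|^2 .
\]
Each query to $f$ is simulated by one query to $\varphi$. Count the output as one more query, and apply the quoted result with $\gamma^2=2\epsilon/N$. \qed
\end{proof}

Theorem \ref{main} and Proposition \ref{low} show that, for any fixed number of linear equations and $\Delta/\epsilon\ge\log N$, the block gradient complexity of problem \eqref{prob} is of exact order $N\Delta/\epsilon$. We do not know whether the factor $m^2$ or the additive logarithmic term can be reduced.

\end{document}
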